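\documentclass[11pt,fleqn]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}[lemma]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Op}{\mathrm{O}(p)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

\begin{document}
\title{The limits of elliptical graphical modelling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Elliptical graphical modelling allows any affine equivariant, asymptotically normal scatter estimator to be plugged into the Gaussian procedures, at the cost of a scalar correction. We determine how far ellipticity can be weakened without losing this freedom. For a distribution with a density in fixed dimension $p\ge2$, the covariance structure behind the method holds for all such estimators if and only if the affine symmetry group of the distribution acts irreducibly on the symmetric matrices of trace zero. We construct non-elliptical examples for $p=3,6,7$ and all powers of two. Among distributions with a mirror symmetry, ellipticity is necessary exactly when $p=5$ or $p\ge9$. Without that restriction, a published classification of finite groups shows that it is necessary for large $p$ exactly when $p$ is not of the form $2^a$, $(4^a+2)/3$ or $(5^a+1)/2$.

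We also characterize when the pseudo-deviance of a given graph has a scaled chi square limit for all estimators. Decomposable graphs admit non-elliptical examples in every dimension. Yet, for $p\ge7$ and a suitable shape matrix, two tests of decomposable models already force the irreducibility condition.
\end{abstract}

\maketitle

\section{Introduction and notation}

Graphical models for continuous data are often robustified by substituting a robust scatter estimator for the sample covariance matrix. Vogel and Fried (2011) justify this for elliptical populations. Every affine equivariant, asymptotically normal estimator then has the same asymptotic covariance structure, and the deviance test needs only a scalar correction. The estimator can thus be chosen on grounds of robustness, efficiency or computing time. Ellipticity is a strong assumption, however, and our aim is to find out exactly how much of it the method needs.

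The covariance structure and the corrected tests go back to Tyler (1982, 1983). Vogel and Tyler (2014) remove the restriction to decomposable graphs and retain ellipticity. Weaker sufficient conditions are known for particular estimators: see Yuan and Bentler (1999) for the sample covariance matrix and Frahm (2004) for Tyler's estimator. It is also known that suitable symmetries make all scatter functionals proportional (Tyler et al., 2009; Oja, 2010). Nordhausen and Tyler (2015) show that plug-in methods may estimate the wrong quantity outside the elliptical model, and give conditions for a plug-in partial correlation to vanish. We know of no earlier necessary and sufficient condition for the distribution theory to hold for all estimators.

This article gives one. Proposition~\ref{main} identifies the largest class of distributions with a density for which the theory holds, and Proposition~\ref{dim} describes the dimensions in which that class is larger than the elliptical one. The main step is Proposition~\ref{real}, which shows that every lack of symmetry appears in the asymptotic variance of some well-behaved estimator. Section~\ref{testing} treats individual tests. The finite groups that occur are known from the theory of designs (Bachoc et al., 2002; Tiep, 2006), and we claim no new group theory.

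Throughout, $p\ge2$ is fixed, the observations $X_1,\dots,X_n$ are independent with a common distribution $F$ that has a Lebesgue density on $\R^p$, and limits are for $n\to\infty$. Let $\Sy_p$ be the space of symmetric $p\times p$ matrices with inner product $\langle M,M'\rangle=\tr(MM')$. Its subspace of matrices of trace zero is $\Sy_p^0$, of dimension
\[
 d=(p-1)(p+2)/2 .
\]
The orthogonal projection onto a subspace $W\subseteq\Sy_p$ is $P_W$. The orthogonal group $\Op$ acts on $\Sy_p$ by $R_OM=OMO^T$, and $dO$ is its Haar probability measure. The unit vectors of $\R^p$ are $e_1,\dots,e_p$.

Graphs have vertex set $\{1,\dots,p\}$. We write $\Sy_p(G)$ for the symmetric matrices whose off-diagonal entries vanish at the non-edges of $G$, and $\Sy_p^+(G)$ for the positive definite ones among them. A vertex set is complete if its elements are pairwise adjacent. A graph is decomposable if each of its cycles of length at least four has a chord.

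\section{Quasi-elliptical distributions}

Outside the elliptical model, centre and shape have to be defined by an estimator. A pair of location and scatter estimators is affine equivariant if the transformation $X_i\mapsto AX_i+b$, with $A$ non-singular, turns its value $(m,V)$ into $(Am+b,AVA^T)$. We fix one such pair $(\tilde\mu_n,\tilde S_n)$ and call it the initial pair.

\begin{assumption}\label{init}
The initial pair is asymptotically linear at $F$. That is, for some $\mu\in\R^p$, some positive definite $S$ and some function $\ell$ with mean zero and finite variance,
\[
 (\tilde\mu_n,\tilde S_n)=(\mu,S)+n^{-1}\sum_{i=1}^n\ell(X_i)+o_P(n^{-1/2}).
\]
\end{assumption}

This does not restrict $F$. The maximum likelihood estimator of the multivariate $t$ model with two degrees of freedom satisfies the assumption at every distribution with a density (Kent and Tyler, 1991; Dudley et al., 2009), and it is our default choice. The proofs apply to any other pair that satisfies the assumption, such as the sample mean and covariance matrix when fourth moments exist.

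We call $S$ the shape and $K=S^{-1}$ the concentration matrix of $F$. Choose a square matrix $B$ with $B^TB=K$, and for $X\sim F$ put
\[
 Z=B(X-\mu),\qquad \Gamma=\{O\in\Op: OZ\text{ has the same distribution as }Z\}.
\]
The group $\Gamma$ is closed, and another choice of $B$ replaces it by a conjugate. By equivariance, every affine map that preserves $F$ also preserves $(\mu,S)$. Hence $\Gamma$ is the full affine symmetry group of $F$, written in standardized coordinates. In particular, $F$ is elliptical if and only if $\Gamma=\Op$.

A subspace of $\Sy_p$ is invariant if every $R_O$ with $O\in\Gamma$ maps it to itself. By an irreducible subspace we mean a minimal non-zero invariant subspace of $\Sy_p^0$. We call $F$ \emph{quasi-elliptical} if $\Sy_p^0$ itself is irreducible. Elliptical distributions have this property.

We call the dimension $p$ \emph{exceptional} if some finite subgroup of $\Op$ acts irreducibly on $\Sy_p^0$. Finally, $F$ is \emph{mirror symmetric} if it is preserved by an affine map, other than the identity, that fixes a hyperplane pointwise. Interchanging two variables and changing the sign of one variable are examples of such maps.

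\begin{proposition}\label{dim}\
\begin{enumerate}[(i)]
\item A quasi-elliptical distribution on $\R^p$ that is not elliptical exists if and only if $p$ is exceptional.
\item A mirror symmetric one exists if and only if $p\in\{2,3,4,6,7,8\}$.
\item Every power of two is exceptional.
\item The exceptional dimensions are the numbers
\begin{equation}\label{list}
 2^a,\qquad (4^a+2)/3,\qquad (5^a+1)/2\qquad(a=1,2,\dots)
\end{equation}
and finitely many others.
\end{enumerate}
\end{proposition}

Part (iv) is read off from a classification, stated in the Appendix, which rests on that of the finite simple groups. Parts (i)--(iii) do not use it. The further dimensions include $23$, $24$ and $248$, which come from the Conway and Thompson groups.

\section{Estimation}

We consider positive definite scatter estimators $\hat S_n$ that are either affine equivariant, or affine equivariant up to a scalar factor and normalized to determinant one. The second kind includes Tyler's estimator. Such an estimator is \emph{regular} at $F$ if $n^{1/2}(\hat S_n-S')$ converges in distribution to a centred normal matrix for some positive definite $S'$, which we call its limit.

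If $S'=\eta S$ with $\eta>0$, then
\begin{equation}\label{limit}
 n^{1/2}(\eta^{-1}B\hat S_nB^T-I_p)\to N
\end{equation}
in distribution. The covariance operator of the estimator is the self-adjoint operator $\Omega$ on $\Sy_p$ with $\langle M,\Omega M\rangle=\var\langle M,N\rangle$. Assumption~3.1 of Vogel and Fried (2011), from which they derive the limit laws of the unconstrained and constrained estimators, reads in this notation
\begin{equation}\label{radial}
 S'=\eta S,\qquad \Omega M=2\sigma_1M+\sigma_2\tr(M)I_p\qquad(M\in\Sy_p)
\end{equation}
for some scalars $\sigma_1\ge0$ and $\sigma_2\ge-2\sigma_1/p$.

To see when (\ref{radial}) can fail, we need a sufficiently large supply of estimators. Let $Y_i=\tilde S_n^{-1/2}(X_i-\tilde\mu_n)$. A kernel is a smooth, compactly supported map $\psi:(\R^p)^m\to\Sy_p$ with
\[
 \psi(Oy_1,\dots,Oy_m)=R_O\psi(y_1,\dots,y_m)\qquad(O\in\Op).
\]
It defines a \emph{modification} of the initial estimator,
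\[
 \hat S_n^{\psi}=\tilde S_n^{1/2}\exp\Big\{n^{-m}\sum_{i_1,\dots,i_m}\psi(Y_{i_1},\dots,Y_{i_m})\Big\}\tilde S_n^{1/2}.
\]
An affine transformation of the data acts on the $Y_i$ by a common orthogonal matrix, so $\hat S_n^\psi$ is affine equivariant. Since $\psi$ is bounded, $\hat S_n^\psi$ lies between two fixed positive multiples of $\tilde S_n$ for every sample. The two estimators therefore have the same breakdown point.

\begin{proposition}\label{real}
Let $F$ be non-elliptical and $W$ an irreducible subspace. There is a kernel $\psi$ with the following properties for every $t\in\R$.
\begin{enumerate}[(i)]
\item The estimator $\hat S_n^{t\psi}$ is regular at $F$ with limit $S$ and covariance operator
\[
 \Omega^{(t)}=\Omega_0+t\Omega_1+t^2P_W,
\]
where $\Omega_0$ and $\Omega_1$ do not depend on $t$.
\item At every elliptical distribution at which Assumption~\ref{init} holds, $\hat S_n^{t\psi}-\tilde S_n=O_P(n^{-1})$.
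\end{enumerate}
\end{proposition}

This leads to the main result.

\begin{proposition}\label{main}
The following statements are equivalent.
\begin{enumerate}[(i)]
\item Every estimator that is regular at $F$ satisfies (\ref{radial}).
\item Every modification that is regular at $F$ with limit $S$ satisfies (\ref{radial}).
\item The distribution $F$ is quasi-elliptical.
\end{enumerate}
In this case $\sigma_1$ and $\sigma_2$ are, for each estimator, the same at all affine images of $F$.
\end{proposition}

Combining it with Proposition~\ref{dim} gives a converse to the elliptical theory.

\begin{corollary}
Suppose that $p$ is not exceptional, or that $F$ is mirror symmetric and $p=5$ or $p\ge9$. Then (\ref{radial}) holds for all regular estimators if and only if $F$ is elliptical. In every exceptional dimension it holds for all regular estimators at some non-elliptical distribution.
\end{corollary}

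Three points concerning the necessity deserve mention.
\begin{enumerate}[(a)]
\item It is not caused by inconsistency. The offending estimators converge to $S$ at the usual rate.
\item It cannot be avoided by demanding a good breakdown point or high efficiency in the elliptical model. In both respects the offending estimators match the initial one.
\item They can be taken arbitrarily close to the initial estimator. If $W\ne\Sy_p^0$, then $\Omega^{(t)}$ has the form (\ref{radial}) for at most two values of $t$.
\end{enumerate}

\section{Testing}\label{testing}

A test uses only part of $\Omega$, so it might survive when (\ref{radial}) fails. For positive definite $A$ let $h_G(A)$ be the Gaussian maximum likelihood fit of the graph $G$. Its inverse minimizes $\tr(CA)-\log\det C$ over $C\in\Sy_p^+(G)$. For graphs $G_0\subsetneq G_1$ the pseudo-deviance is
\[
 \hat D_n(G_0,G_1)=n\{\log\det h_{G_0}(\hat S_n)-\log\det h_{G_1}(\hat S_n)\}.
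\]
We write $q$ for the number of edges of $G_1$ that are not in $G_0$.

Vogel and Fried (2011) select a model by testing the removal of each edge from the complete graph, with a factor $\sigma_1$ that does not depend on the shape. In a family that is closed under affine maps, this test alone needs the full condition.

\begin{proposition}\label{edge}
Let $G_1$ be complete and let $G_0$ lack only the edge $\{1,2\}$. Then $F$ is quasi-elliptical if and only if the following holds. For every regular estimator with limit proportional to $S$ there is a $\sigma_1$ such that $\hat D_n(G_0,G_1)\to\sigma_1\chi_1^2$ in distribution at every affine image of $F$ whose concentration matrix lies in $\Sy_p^+(G_0)$.
\end{proposition}

We now drop the affine family and consider one test at one distribution $F$ with $K\in\Sy_p^+(G_0)$. The test of $G_0$ against $G_1$ is \emph{universally valid} at $F$ if, for every regular estimator with limit proportional to $S$, the pseudo-deviance converges in distribution to some multiple of $\chi^2_q$. When $G_1$ is complete we speak simply of the test of $G_0$.

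Define
\[
 \Tt(G)=\{B^{-T}MB^{-1}:M\in\Sy_p(G)\},\qquad \Nn=\Tt(G_1)\cap\Tt(G_0)^\perp .
\]
The space $\Nn$ has dimension $q$, and it lies in $\Sy_p^0$ because $I_p\in\Tt(G_0)$. With $b_i=Be_i$,
\begin{equation}\label{normal}
 \Tt(G)^\perp=\operatorname{span}\{b_ib_j^T+b_jb_i^T: i\ne j,\ \{i,j\}\text{ is not an edge of }G\}.
\end{equation}
By Lemma~\ref{expand}, the pseudo-deviance converges in distribution to a weighted sum of $q$ independent $\chi_1^2$ variables. The weights are the eigenvalues of $\frac12P_\Nn\Omega P_\Nn$ on $\Nn$.

\begin{proposition}\label{crit}
Let $K\in\Sy_p^+(G_0)$ and $G_0\subsetneq G_1$.
\begin{enumerate}[(i)]
\item The test is universally valid at $F$ if and only if $P_\Nn P_WP_\Nn$ is a multiple of $P_\Nn$ for every irreducible subspace $W$.
\item It is universally valid if $\Nn$ is contained in an irreducible subspace.
\item Let $G_1$ be complete and let $G_0$ have fewer than $(p-1)(p-2)/4$ edges. Then the condition in (ii) is also necessary. If it fails, there are regular modifications with limit $S$ for which the ratio of the smallest to the largest weight is arbitrarily close to zero.
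\end{enumerate}
\end{proposition}

The criterion can be met in every dimension by distributions that are not quasi-elliptical. Call a matrix \emph{adapted} to a graph if the support of each of its rows is a complete set.

\begin{proposition}\label{sem}
Let $X=\mu+B^{-1}Z$, where $B$ is non-singular and adapted to a graph $G$, and where $Z$ has a density that is invariant under permutations and sign changes of the coordinates. Then every regular estimator has a limit proportional to $(B^TB)^{-1}$. For each such estimator there is a $\sigma_1$ such that
\[
 \hat D_n(G_0,G_1)\to\sigma_1\chi^2_q
\]
in distribution whenever $G\subseteq G_0\subsetneq G_1$. If $G$ is decomposable, every $K\in\Sy_p^+(G)$ equals $B^TB$ for some square matrix $B$ adapted to $G$.
\end{proposition}

If the components of $Z$ are independent, the density of $X$ factorizes over complete sets. Missing edges then mean conditional independence, an interpretation that the elliptical model lacks in general. For the sample covariance matrix, results of this type are known as asymptotic robustness (Anderson and Amemiya, 1988; Browne and Shapiro, 1988).

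For sparse graphs with an isolated vertex, there is essentially no other way to go beyond the quasi-elliptical class.

\begin{proposition}\label{iso}
Let $G_0$ have an isolated vertex and fewer than $(p-1)(p-2)/4$ edges, and let $K\in\Sy_p^+(G_0)$. The test of $G_0$ is universally valid at $F$ if and only if one of the following holds.
\begin{enumerate}[(i)]
\item The distribution $F$ is quasi-elliptical.
\item For some choice of $B$ that is adapted to $G_0$, the group $\Gamma$ consists of signed permutation matrices and acts irreducibly on the symmetric matrices with zero diagonal.
\end{enumerate}
\end{proposition}

The second alternative requires $K$ to have an adapted factorization. Such factorizations can fail to exist precisely when the graph is not decomposable, cf.\ Agler et al.\ (1988). This yields shapes at which the tests characterize ellipticity.

\begin{corollary}\label{rigid}\
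\begin{enumerate}[(i)]
\item Let $G_0$ be as in Proposition~\ref{iso} and not decomposable. For all $K$ in a non-empty open subset of $\Sy_p^+(G_0)$, the test of $G_0$ is universally valid only if $F$ is quasi-elliptical.
\item Let $p\ge7$ and let $K$ have unit diagonal,
\[
 k_{1,2}=k_{2,3}=k_{3,4}=-0.6,\qquad k_{1,4}=0.6,
\]
and all other entries above the diagonal equal to zero. Consider the two decomposable graphs obtained by adding one chord to this four-cycle. Their tests are both universally valid if and only if $F$ is quasi-elliptical.
\end{enumerate}
If $p$ is not exceptional, quasi-elliptical may be replaced by elliptical in both parts.
\end{corollary}

\section{Examples}

Let $p=3$, let $\xi$ be uniform on the twelve vertices of a regular icosahedron inscribed in the unit sphere, and add independent $N_3(0,\tau^2I_3)$ noise. For small $\tau$ the resulting distribution consists of twelve well separated clusters. It is nevertheless quasi-elliptical, so (\ref{radial}) holds at all its affine images for every regular estimator. Each unit projection of $\xi$ has second moment $1/3$ and fourth moment $1/5$, which gives for the sample covariance matrix
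\[
 \sigma_1=1-\frac{2}{5(1+3\tau^2)^2}.
\]
The roots of $E_6$, $E_7$ and $E_8$ give similar mixtures in dimensions six, seven and eight.

Next let $Z$ have independent, identically distributed, symmetric components with variance one and finite excess kurtosis $\kappa$. For the sample covariance matrix,
\[
 \langle M,\Omega M\rangle=2\tr(M^2)+\kappa\sum_im_{i,i}^2 .
\]
Thus $\sigma_1=1$ in Proposition~\ref{sem}, and the elliptical formula $1+\kappa/3$ must not be used there.

The requirement that $B$ be adapted matters. The vector $(Z_1+Z_2,Z_1-Z_2,Z_3,\dots,Z_p)$ has diagonal shape. The statistic for the edge $\{1,3\}$ converges to $\chi_1^2$, while that for $\{1,2\}$ converges to $(1+\kappa/2)\chi_1^2$. With Laplace components, the critical value that gives the first test level $5\%$ gives the second a level above $21\%$.

Finally, let $X$ consist of the order statistics of $p\ge7$ independent uniform variables. Its $p+1$ centred spacings are exchangeable and serve, up to scale, as the standardized vector in the hyperplane of $\R^{p+1}$ with coordinate sum zero. Here $\Gamma$ is the symmetric group on $p+1$ letters, $b_i$ is proportional to $e_i-e_{i+1}$, and the graph of $K$ is a path.

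By (\ref{normal}), the space $\Nn$ for the test of this path consists of matrices with zero diagonal and zero row sums. The symmetric matrices with these two properties form the irreducible Specht module of the partition $(p-1,2)$, of dimension $p(p-1)/2-1$. The test is therefore universally valid. Its complement in $\Sy_p^0$ has dimension $p$, so there is no irreducible subspace of dimension $d$ or $p(p-1)/2$. Hence the isolated vertex cannot be omitted from Proposition~\ref{iso}.

\section{Conclusion}

If the choice of estimator is to remain free, the quasi-elliptical distributions are the exact scope of elliptical graphical modelling. They are all elliptical except in $O(\log P)$ of the dimensions up to $P$. In this sense the assumption of Vogel and Fried (2011) is best possible in almost every dimension, and it can be weakened in infinitely many. The test of one decomposable graph extends further, to linear models with independent, identically distributed, symmetric errors.

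Our necessity results concern all estimators at once. A single estimator may satisfy (\ref{radial}) under much weaker conditions. We have also kept $p$ fixed and assumed a density. For graphs outside Proposition~\ref{iso}, Proposition~\ref{crit} decides each given case, but we have no list of the symmetry groups that occur.

\appendix
\section{Proofs}

We repeatedly use the following form of Schur's lemma.

\begin{lemma}\label{schur}
Let a subgroup of $\Op$ act on $\Sy_p$, and let $\Phi$ be a self-adjoint operator that commutes with the action.
\begin{enumerate}[(i)]
\item If $W$ is irreducible, then $P_W\Phi P_W$ is a multiple of $P_W$.
\item The operator $P_{\Sy_p^0}\Phi P_{\Sy_p^0}$ is a linear combination of projections onto irreducible subspaces.
\item If $\Sy_p^0$ is irreducible, the only fixed matrices are the multiples of $I_p$, and $\Phi M=\alpha M+\beta\tr(M)I_p$ for some $\alpha,\beta\in\R$.
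\end{enumerate}
\end{lemma}

\begin{proof}
Eigenspaces of a commuting self-adjoint operator are invariant, and so are orthogonal complements of invariant subspaces. This gives (i) and (ii). In (iii), the trace-free part of a fixed matrix spans an invariant subspace of dimension at most $1<d$, so it is zero. In particular $\Phi I_p$ is a multiple of $I_p$. Then $\Phi$ preserves $\Sy_p^0$, and (i) applies.
\end{proof}

The next lemma is a variant of Larsen's alternative (Katz, 2004).

\begin{lemma}\label{larsen}
If $F$ is quasi-elliptical and $\Gamma$ is infinite, then $F$ is elliptical.
\end{lemma}

\begin{proof}
The Lie algebra of the compact group $\Gamma$ is a non-zero space of skew-symmetric matrices. Let $A_1,\dots,A_r$ be an orthonormal basis of it, and put $\Phi M=\sum_jA_jMA_j^T$. This operator is self-adjoint. It does not depend on the basis, so it commutes with $\Gamma$ and has the form in Lemma~\ref{schur}(iii).

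For a unit vector $x$ we have $x^TA_jx=0$, whence $\alpha=-\beta$. Also $\beta\ne0$, because $\tr(\Phi I_p)=r$. Thus
\[
 \sum_j(A_jx)(A_jx)^T=\beta(I_p-xx^T),
\]
and the vectors $A_jx$ span $x^\perp$. Every orbit of $\Gamma$ on the unit sphere is therefore open. The sphere is connected, so $\Gamma$ is transitive on it and the uniform distribution is its only $\Gamma$-invariant probability measure. Multiplying $Z$ by an independent Haar distributed element of $\Gamma$ now shows that $Z$ is spherical.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{dim}]
Part (i): Necessity follows from Lemma~\ref{larsen}. Conversely, let a finite group $\Gamma_0\subset\Op$ act irreducibly on $\Sy_p^0$. Let $\xi$ be uniform on a non-zero orbit of $\Gamma_0$ in $\R^p$, and let $F$ be the convolution of its distribution with $N_p(0,\tau^2I_p)$.

Both $S$ and $\mu\mu^T$ are fixed by $\Gamma_0$, so $S$ is a multiple of $I_p$ and $\mu=0$. With $B=S^{-1/2}$ we obtain $\Gamma\supseteq\Gamma_0$, and $F$ is quasi-elliptical. If $F$ were elliptical, it would be spherical. Dividing characteristic functions would show that $\xi$ is spherical, which it is not.

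Part (ii), existence: By the preceding construction it suffices to find a finite reflection group that is irreducible on $\Sy_p^0$. We use standard facts on root systems from Humphreys (1990). For $p=2$ take the symmetry group of an equilateral triangle. Its rotation by $2\pi/3$ acts on the plane $\Sy_2^0$ as a rotation by $4\pi/3$.

For $p\ge3$, suppose that a group permutes transitively a set of lines $\R x$, $|x|=1$, with two properties: the matrices $xx^T$ span $\Sy_p$, and the stabilizer of $\R x$ is irreducible on $x^\perp$. Let $W\subseteq\Sy_p^0$ be invariant. The matrix $P_W(xx^T)$ has trace zero and is fixed by the stabilizer, so it equals $c(xx^T-I_p/p)$. By transitivity $c$ is the same for all the lines. Thus $P_W$ is scalar on $\Sy_p^0$, which proves irreducibility.

For $p=3$ take the full icosahedral group and its six five-fold axes. A rotation of order five is irreducible on a plane. The Gram matrix of the six matrices $xx^T$ has diagonal entries $1$ and off-diagonal entries $1/5$, so they span $\Sy_3$.

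For $p=4,6,7,8$ take the root lines of $H_4$, $E_6$, $E_7$, $E_8$. Each group is transitive on its roots. The roots orthogonal to a given root form an irreducible system of rank $p-1$, of type $H_3$, $A_5$, $D_6$, $E_7$, respectively. To verify the spanning property, suppose that $M\in\Sy_p$ and $x^TMx=0$ for all roots $x$. For every path in the Coxeter diagram, some root is a positive combination of exactly the simple roots on that path. Induction on the length of the path gives $x^TMy=0$ for all simple roots $x,y$, so $M=0$.

Part (ii), non-existence: Let $p=5$ or $p\ge9$, and suppose that $F$ is quasi-elliptical, mirror symmetric and not elliptical. Then $\Gamma$ is finite and contains a reflection. Consider the subgroup generated by all reflections in $\Gamma$. Its fixed space and the spans of its irreducible components form an orthogonal decomposition of $\R^p$ whose parts are permuted by $\Gamma$. If there were more than one non-zero part, the block diagonal matrices of trace zero would form a proper non-zero invariant subspace. Hence the reflection subgroup is irreducible of rank $p$, and so of type $A_p$, $B_p$ or $D_p$.

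Choose a unit normal $x$ for each reflection, and apply Lemma~\ref{schur}(iii) to $\Phi M=\sum_x(x^TMx)xx^T$. It follows that $\sum_x(x^Ty)^4$ is constant on $|y|=1$. In standard coordinates this sum equals
\[
 \frac{p+1}{4}\sum_iy_i^4+\frac34,\qquad
 \frac{p-2}{2}\sum_iy_i^4+\frac32,\qquad
 \frac{p-4}{2}\sum_iy_i^4+\frac32
\]
for the three types, where in the first case $y\in\R^{p+1}$ has coordinate sum zero. None of these functions is constant for $p\ge5$, a contradiction.

Part (iii): We use the real Clifford group. Index the coordinates by $w\in\mathbb F_2^a$, and for $u,v\in\mathbb F_2^a$ define $L_{u,v}e_w=(-1)^{v\cdot w}e_{w+u}$. The matrices $L_{u,v}$ with $u\cdot v=0$ and $(u,v)\ne0$ form a basis of $\Sy_p^0$. The group of all $\pm L_{u,v}$ acts on these basis elements through distinct characters, so each of its invariant subspaces is spanned by some of them.

The normalizer of this group in $\Op$ is finite, and it induces on the pairs $(u,v)$ the full orthogonal group of the quadratic form $u\cdot v$ (Nebe et al., 2001). By Witt's theorem it is transitive on the non-zero pairs with $u\cdot v=0$. Hence it is irreducible on $\Sy_p^0$.

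Part (iv): We use the following consequence of the classification in Tiep (2006); see also Guralnick and Tiep (2005).
\begin{quote}
The group $\Op$ has a finite subgroup that acts absolutely irreducibly on $\Sy_p^0$ for every $p$ in (\ref{list}), and for only finitely many other $p$.
\end{quote}
The second and third families in (\ref{list}) come from Weil representations of $\mathrm{SU}_{2a}(2)$ and $\mathrm{Sp}_{2a}(5)$.

It remains to check that, for $p\ge3$, irreducibility over $\R$ implies absolute irreducibility. In view of Lemma~\ref{schur}, we must exclude a non-zero skew-adjoint operator on $\Sy_p^0$ that commutes with the group. Such an operator is a fixed vector of $\Lambda^2\Sy_p$. This space is the Schur module of the partition $(3,1)$, which is a summand of $\Sy_p\otimes\Lambda^2\R^p$ by Pieri's rule. There would thus be a non-zero equivariant linear map from $\Sy_p$ to $\Lambda^2\R^p$.

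That map vanishes on the irreducible space $\Sy_p^0$, because $d>p(p-1)/2$. It therefore sends $I_p$ to a non-zero fixed skew-symmetric matrix $J$. Since $J^TJ$ is fixed, we may scale $J$ to be orthogonal. Then $R_J$ is a commuting self-adjoint involution, and it equals $\pm1$ on $\Sy_p^0$. For a unit vector $x$ this gives
\[
 (Jx)(Jx)^T-I_p/p=\pm(xx^T-I_p/p).
\]
As $Jx\perp x$, this is impossible for $p\ge3$.
\end{proof}

The following lemma shows that an invariant projection can be estimated equivariantly. From here on, $Z_1,Z_2,\dots$ denote independent copies of $Z$.

\begin{lemma}\label{kernel}
Let $W$ be invariant. For some $m$ there is a smooth, compactly supported map $k$ from $(\R^p)^m$ to the linear operators on $\Sy_p$ such that $Ek(Z_1,\dots,Z_m)=P_W$ and
\[
 k(Oy_1,\dots,Oy_m)=R_Ok(y_1,\dots,y_m)R_O^{-1}\qquad(O\in\Op).
\]
\end{lemma}

\begin{proof}
For a smooth, compactly supported real function $h$ on $(\R^p)^m$ put
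\begin{align*}
 k_h(y_1,\dots,y_m)&=\int h(O^Ty_1,\dots,O^Ty_m)\,R_OP_WR_O^{-1}\,dO,\\
 a_h(O)&=Eh(O^TZ_1,\dots,O^TZ_m).
\end{align*}
Then $k_h$ is smooth, compactly supported and equivariant, and its expectation is
\begin{equation}\label{mean}
 \int a_h(O)\,R_OP_WR_O^{-1}\,dO .
\end{equation}

As $m$ and $h$ vary, the functions $a_h$ form an algebra that contains the constants. Indeed, radial functions $h$ give the constants and tensor products give products. Two functions $h$ can be brought to the same number of arguments by appending radial factors of mean one, and can then be added.

Each $a_h$ is continuous and constant on the cosets $\Gamma O$. The algebra separates these cosets, since $O_1^TZ$ and $O_2^TZ$ have the same distribution only if $\Gamma O_1=\Gamma O_2$. By the Stone--Weierstrass theorem it is dense in the continuous functions that are constant on cosets. The latter include probability densities supported in arbitrarily small neighbourhoods of $\Gamma$.

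Since $R_OP_WR_O^{-1}=P_W$ on $\Gamma$, it follows that $P_W$ is a limit of operators of the form (\ref{mean}). These operators form a linear subspace of a finite-dimensional space. That subspace is closed, so it contains $P_W$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{real}]
By equivariance we may take the data to be $Z_1,\dots,Z_n$. Then $Y_i=\hat AZ_i+\hat b$ with $(\hat A,\hat b)=(I_p,0)+O_P(n^{-1/2})$. If $g$ is smooth and compactly supported, the first two derivatives of $(A,b)\mapsto g(Az_1+b,\dots,Az_m+b)$ are bounded near $(I_p,0)$, uniformly in the $z_i$. This justifies the replacement of $Y_i$ by $Z_i$ in the limits below. The exponent in $\hat S_n^\psi$ will be a product of three statistics.

The first is
\[
 \hat\Pi_n=n^{-m}\sum_{i_1,\dots,i_m}k(Y_{i_1},\dots,Y_{i_m}),
\]
with $k$ from Lemma~\ref{kernel}. By the law of large numbers for V-statistics, $\hat\Pi_n\to P_W$ in probability.

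For the second, note that $Z$ is not spherical. Hence $Ef(O^TZ)$ is a non-constant function of $O$ for some smooth, compactly supported $f$. Let $\hat v_n$ be the variance, under Haar measure, of the function $O\mapsto n^{-1}\sum_if(O^TY_i)$. It is a V-statistic of order two based on a smooth, compactly supported, orthogonally invariant function. It converges in probability to some $v>0$.

The third is $\hat M_n=n^{-1}\sum_i\phi(Y_i)$, where $\phi(y)=r(|y|^2)yy^T$ and $r$ is smooth with compact support in $(0,\infty)$. We require that $E\phi(AZ+b)$ and its first derivatives with respect to $(A,b)$ vanish at $(I_p,0)$. These are finitely many linear conditions on $r$. Since $|Z|$ has a density, the random variables $r(|Z|^2)$ form an infinite-dimensional space. The conditions can therefore be met with $r(|Z|^2)$ not almost surely zero. Taylor expansion in $(A,b)$ then gives
\[
 n^{1/2}\hat M_n=n^{-1/2}\sum_i\phi(Z_i)+o_P(1).
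\]

The product $\hat v_n\hat\Pi_n\hat M_n$ is the V-statistic of a kernel $\psi$ of order $m+3$. Expanding the exponential,
\[
 n^{1/2}(\hat S_n^{t\psi}-I_p)=n^{1/2}(\tilde S_n-I_p)+t\,n^{-1/2}\sum_ivP_W\phi(Z_i)+o_P(1).
\]
By Assumption~\ref{init} and the central limit theorem, the estimator is regular. Its covariance operator is quadratic in $t$, and the coefficient of $t^2$ is the covariance operator of $vP_W\phi(Z)$.

That operator commutes with $\Gamma$ and vanishes on $W^\perp$, so it equals $cP_W$ by Lemma~\ref{schur}(i). The matrices $yy^T$ span $\Sy_p$, so $P_W(yy^T)$ is a non-zero polynomial in $y$ and is non-zero almost everywhere. Hence $c>0$, and rescaling $r$ makes $c=1$. This proves (i).

At an elliptical distribution the standardized observations are spherical. The function $O\mapsto n^{-1}\sum_if(O^TY_i)$ then differs from a constant by $O_P(n^{-1/2})$ in $L^2(dO)$, so $\hat v_n=O_P(n^{-1})$. Since $\hat\Pi_n$ and $\hat M_n$ are bounded, (ii) follows.
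\end{proof}

\begin{proof}[Proof of Proposition~\ref{main}]
We work in standardized coordinates. Both kinds of estimator are exactly equivariant under orthogonal maps, so $R_O\hat S_n$ has the same distribution as $\hat S_n$ for $O\in\Gamma$. Consequently, at any $F$, the limit of a regular estimator is fixed by $\Gamma$ and its covariance operator commutes with $\Gamma$.

Under (iii), Lemma~\ref{schur}(iii) gives (\ref{radial}). The inequalities for $\sigma_1$ and $\sigma_2$ hold because $\Omega$ is positive semidefinite. Thus (iii) implies (i), and (i) trivially implies (ii).

If (iii) fails, then $F$ is not elliptical and there is an irreducible $W\ne\Sy_p^0$. The operators $M\mapsto\alpha M+\beta\tr(M)I_p$ form a linear space that does not contain $P_W$. By Proposition~\ref{real} it contains $\Omega^{(t)}$ for at most two values of $t$, so (ii) fails.

The last assertion holds because every affine image of $F$ can be standardized to the same $Z$.
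\end{proof}

The next lemma is the usual quadratic expansion of a deviance, cf.\ Tyler (1983). We include the proof because $F$ is not assumed elliptical.

\begin{lemma}\label{expand}
If $K\in\Sy_p^+(G_0)$ and (\ref{limit}) holds, then $\hat D_n(G_0,G_1)\to\frac12\|P_\Nn N\|^2$ in distribution. This limit is distributed as a multiple of $\chi_q^2$ if and only if $P_\Nn\Omega P_\Nn$ is a multiple of $P_\Nn$.
\end{lemma}

\begin{proof}
Let $G\supseteq G_0$ and $\Delta=\eta^{-1}B\hat S_nB^T-I_p$. The minimum in the definition of $h_G(A)$ equals $p+\log\det h_G(A)$, as one sees by optimizing over the scale of $C$. Substitute $C=\eta^{-1}B^T(I_p+M)B$. Up to terms that do not depend on $G$, the quantity $\log\det h_G(\hat S_n)$ is then the minimum over $M\in\Tt(G)$ of
\[
 \langle M,\Delta\rangle+\tr M-\log\det(I_p+M)=\langle M,\Delta\rangle+\tfrac12\|M\|^2+O(\|M\|^3).
\]
This function is convex and vanishes at zero. For small $\Delta\ne0$ it is positive on $\|M\|=4\|\Delta\|$, so its minimizer lies within that sphere. The minimum is therefore $-\frac12\|P_{\Tt(G)}\Delta\|^2+O(\|\Delta\|^3)$. Subtracting the values for $G_0$ and $G_1$ proves the convergence.

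The limit has Laplace transform $\prod_{j=1}^q(1+2\lambda_js)^{-1/2}$, where the $\lambda_j$ are the eigenvalues of $\frac12P_\Nn\Omega P_\Nn$ on $\Nn$. It determines the $\lambda_j$, which proves the second assertion.
\end{proof}

\begin{lemma}\label{pairs}
A quadratic form on $\Sy_p^0$ that is constant on the matrices $uv^T+vu^T$ with $u,v$ orthonormal is a multiple of the squared norm.
\end{lemma}

\begin{proof}
Subtract a multiple of the squared norm so that the constant is zero, and extend the result to a quadratic form $Q$ on $\Sy_p$. The polynomial $g(u,v)=Q(uv^T+vu^T)$ vanishes whenever $u^Tv=0$. Dividing $u_1^2g$ by $u^Tv$, as polynomials in $v_1$, leaves a remainder that is free of $v_1$ and vanishes for $u_1\ne0$. The remainder is thus zero, and $u^Tv$ divides $g$ because it is coprime to $u_1$.

By homogeneity and symmetry, $g(u,v)=(u^Tv)(u^TCv)$ for some $C\in\Sy_p$. Hence the quadratic form $Q(M)-\frac14\tr(M)\tr(CM)$ vanishes on $uv^T+vu^T$ for all $u$ and $v$. Let $\beta$ be its symmetric bilinear form, and put
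\[
 T(x_1,x_2,x_3,x_4)=\beta(x_1x_2^T+x_2x_1^T,\ x_3x_4^T+x_4x_3^T).
\]
Polarizing $T(u,v,u,v)=0$ shows that $T$ is antisymmetric in $x_2,x_4$. It is symmetric in $x_1,x_2$. The product of these two transpositions has order three and changes the sign of $T$, so $T=0$. Therefore $Q(M)=\frac14\tr(M)\tr(CM)$, which vanishes on $\Sy_p^0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{edge}]
If $F$ is quasi-elliptical, apply Proposition~\ref{main} and Lemma~\ref{expand}.

Conversely, suppose that the stated property holds and that there is an irreducible $W\ne\Sy_p^0$. Given orthonormal $u,v$, let $O$ be an orthogonal matrix with first columns $u$ and $v$. The distribution of $O^TZ$ is an affine image of $F$ with concentration matrix $I_p$, and it is standardized to $Z$ by $B=O$. By (\ref{normal}), $\Nn$ is spanned by $M=2^{-1/2}(uv^T+vu^T)$.

The pseudo-deviance of $\hat S_n^{t\psi}$ thus converges to $\frac12\langle M,\Omega^{(t)}M\rangle\chi_1^2$. For every $t$ this factor is independent of $(u,v)$, and hence so is $\langle M,P_WM\rangle$. By Lemma~\ref{pairs}, $P_W$ is scalar on $\Sy_p^0$, a contradiction.
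\end{proof}

\begin{proof}[Proof of Proposition~\ref{crit}]
Every covariance operator commutes with $\Gamma$. Sufficiency in (i) and (ii) therefore follows from Lemma~\ref{expand} together with Lemma~\ref{schur}(ii) and (i), respectively.

For necessity in (i) we may assume that $F$ is not elliptical, since otherwise $W=\Sy_p^0$. Universal validity makes $P_\Nn\Omega^{(t)}P_\Nn$ a multiple of $P_\Nn$ for every $t$. The same is then true of the coefficient of $t^2$.

In (iii), the bound on the number of edges says that $q>d/2$. Write $\Sy_p^0$ as an orthogonal sum of irreducible subspaces. If $\Nn$ lies in none of them, then at least two of them are not orthogonal to $\Nn$. One of these, say $W$, has dimension at most $d/2<q$. Then $P_\Nn P_WP_\Nn$ is non-zero and singular on $\Nn$. Since $t^{-2}\Omega^{(t)}\to P_W$ as $t\to\infty$, the ratio of the extreme weights tends to zero.
\end{proof}

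\begin{proof}[Proof of Proposition~\ref{sem}]
Only multiples of $I_p$ are fixed by all signed permutations, which identifies the limit. Let $U$ be the space of symmetric matrices with zero diagonal. The sign changes act on its basis elements $e_ie_j^T+e_je_i^T$ through distinct characters, and the permutations act transitively on them. Hence $U$ is irreducible under the signed permutations. By Lemma~\ref{schur}(i), $P_U\Omega P_U=2\sigma_1P_U$ for some $\sigma_1$.

The $k$th diagonal entry of $b_ib_j^T+b_jb_i^T$ is $2B_{k,i}B_{k,j}$. Therefore, by (\ref{normal}),
\begin{equation}\label{adapt}
 \Tt(G)^\perp\subseteq U\quad\Longleftrightarrow\quad B\text{ is adapted to }G .
\end{equation}
As $\Nn\subseteq\Tt(G)^\perp$, the convergence follows from Lemma~\ref{expand}.

The factorization is Cholesky elimination. A decomposable graph has a vertex $j$ whose neighbours form a complete set. The vector $m=k_{j,j}^{-1/2}Ke_j$ has complete support, and row $j$ of $K-mm^T$ is zero. On the other vertices $K-mm^T$ is positive definite and has the zeros required by the induced graph, which is again decomposable. Take $m^T$ as a row of $B$ and proceed by induction.
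\end{proof}

\begin{proof}[Proof of Proposition~\ref{iso}]
Sufficiency follows from Proposition~\ref{crit}(ii) and (\ref{adapt}).

Suppose that the test is universally valid and that $F$ is not quasi-elliptical. By Proposition~\ref{crit}(iii), $\Nn=\Tt(G_0)^\perp$ lies in an irreducible subspace $U\ne\Sy_p^0$, and $\dim U>d/2$. Let $\Cc$ be the orthogonal complement of $U$ in $\Sy_p$. It is invariant, has dimension at least two, and is contained in $\Tt(G_0)$.

For every invariant subspace $\Aa$ that contains $I_p$,
\begin{equation}\label{either}
 \Aa\subseteq\Cc\qquad\text{or}\qquad\Aa^\perp\subseteq\Cc .
\end{equation}
Indeed, one of $\Aa\cap\Sy_p^0$ and $\Aa^\perp$ has dimension at most $d/2$. The projection of $U$ to that space has a non-zero invariant kernel, so it is zero.

Let $j$ be an isolated vertex and $z=Be_j$. For $M\in\Sy_p(G_0)$ we have $Me_j=(m_{j,j}/k_{j,j})Ke_j$, and so
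\[
 B^{-T}MB^{-1}z=(m_{j,j}/k_{j,j})z .
\]
Thus $z$ is an eigenvector of every matrix in $\Cc$. Let $V_1$ be the joint eigenspace of $\Cc$ that contains $z$. It is a proper subspace of $\R^p$, since $\dim\Cc\ge2$. Its distinct images $V_1,\dots,V_r$ under $\Gamma$ are also joint eigenspaces, and so they are mutually orthogonal. Let $V_0$ be the orthogonal complement of their sum.

We first show that $V_0=0$. Otherwise let $\Aa$ consist of the symmetric matrices that preserve the $\Gamma$-invariant space $V_0$. For non-zero $y\in V_0$, the matrix $zy^T+yz^T$ lies in $\Aa^\perp$ and does not have $z$ as an eigenvector. Hence $\Aa\subseteq\Cc$ by (\ref{either}). This is impossible, since
\[
 \dim\Tt(G_0)<p+\frac{(p-1)(p-2)}4\le\frac{p(p+2)}4\le\dim\Aa .
\]

Now let $\Aa$ consist of the symmetric matrices that preserve each of $V_1,\dots,V_r$. The same argument, with non-zero $y\perp V_1$, gives $\Aa\subseteq\Cc$. The matrices in $\Cc$ act on each $V_i$ as scalars, so every $V_i$ is a line and $\Cc=\Aa$.

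Multiply $B$ on the left by an orthogonal matrix so that these lines become the coordinate axes. Then $\Gamma$ consists of signed permutations, $\Cc$ is the space of diagonal matrices, and $U$ is the space of symmetric matrices with zero diagonal. By (\ref{adapt}), $B$ is adapted to $G_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{rigid}]
Part (i): Let $\gamma$ be a chordless cycle of $G_0$, of length $l\ge4$. A complete set meets $\gamma$ in at most two vertices, and if in two then they are adjacent. Suppose that $K=B^TB$ with $B$ adapted to $G_0$. Applying $x^2+y^2\ge2|xy|$ to each row of $B$ gives
\begin{equation}\label{cycle}
 \sum_{i\in\gamma}k_{i,i}\ \ge\ 2\sum_{\text{edges }\{i,j\}\text{ of }\gamma}|k_{i,j}| .
\end{equation}
The matrices in $\Sy_p^+(G_0)$ that violate (\ref{cycle}) form an open set, and on it alternative (ii) of Proposition~\ref{iso} is excluded.

To see that this set is not empty, let $A$ be the $p\times p$ adjacency matrix of $\gamma$ with the sign of one edge reversed. Its largest eigenvalue is $2\cos(\pi/l)$. For $1/2<\theta<1/\{2\cos(\pi/l)\}$, the matrix $I_p-\theta A$ is positive definite and violates (\ref{cycle}).

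Part (ii): The given $K$ is the matrix just described, with $l=4$ and $\theta=0.6$. Each of the two graphs has an isolated vertex and $5<(p-1)(p-2)/4$ edges. Sufficiency follows from Proposition~\ref{iso}.

If both tests are universally valid, their spaces $\Nn$ lie in irreducible subspaces of dimension greater than $d/2$. These subspaces intersect non-trivially, so they are equal to one subspace $U$. Suppose that $F$ is not quasi-elliptical. The preceding proof then provides a $B$ for which $U$ is the space of symmetric matrices with zero diagonal. By (\ref{adapt}), $B$ is adapted to both graphs, and hence to their intersection, whose edges are those of the four-cycle. Then (\ref{cycle}) gives $4\ge4.8$, a contradiction.

The final assertion follows from Proposition~\ref{dim}(i).
\end{proof}

\end{document}
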